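\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\orc}{\hat\tau^{\mathrm{or}}_h}
\DeclareMathOperator{\osc}{osc}
\numberwithin{equation}{section}

\begin{document}

\title{Inference in Regression Discontinuity Designs\\ with an Unobserved High-Dimensional Score}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider sharp regression discontinuity designs in which the running variable is missing from the data. It equals one observed continuous input, plus an unknown linear combination of $s$ out of $p$ covariates, plus an unobserved remainder of size at most $\sigma$. No functional form is imposed on outcomes or treatment effects. Assuming two derivatives in the running variable conditional on the covariates and the remainder, sub-Gaussian tails, and a restricted eigenvalue condition, we estimate the average effect at the true cutoff with error of order $n^{-2/5}+(s\log p/n)^{6/5}+\sigma$, whenever this quantity tends to zero. The rate is minimax if $p\to\infty$ and $s^2\le p^{1-\eta}$ for some $\eta>0$. If $s\log p=o(n^{2/3})$ and $\sigma=o(n^{-2/5})$, our estimator is first-order equivalent to the local linear estimator that observes the running variable. For $p\le n^{4/5-\eta}$, a variant achieves this without sparsity. In contrast, for $p\ge n^3$, every estimator that is linear in the outcomes loses the rate $n^{-2/5}$ once $s\log p$ grows faster than $n^{3/5}$.
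\end{abstract}

\section{Introduction}

In a regression discontinuity (RD) design, units are treated if a score reaches a cutoff. The average effect for units at the cutoff can then be estimated by local linear regression on that score. The estimator converges at the rate $n^{-2/5}$, and reliable confidence intervals are available (Hahn et al., 2001; Armstrong and Koles\'ar, 2018, 2020).

Krei\ss\ and Rothe (2023) show how a very large number of predetermined covariates can be used to make this estimator more precise. Their procedure selects covariates that predict the outcome. It has no step that selects covariates to predict the treatment, because covariates are balanced at the cutoff. In a rich administrative data set, however, the covariates often include the inputs from which the score was computed. They are then balanced at the cutoff, and yet they jointly determine who is treated. This raises the question of whether high-dimensional covariates can replace the running variable altogether. The question matters when a lender, a welfare agency or a platform records its decisions but discloses neither its scores nor its formula. The same problem arises when a test result is observed but the cutoff depends on a unit's characteristics in an unknown way.

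We answer the question for scores that equal one continuous input plus an unknown combination of $s$ out of $p$ covariates, up to a remainder bounded by $\sigma$. Under smoothness, tail and eigenvalue conditions, and if $p\to\infty$ and $s^2\le p^{1-\eta}$, the minimax rate for the usual RD parameter is
\begin{equation}\label{eq:rate}
\mathcal R_n=n^{-2/5}+\left(\frac{s\log p}{n}\right)^{6/5}+\sigma ,
\end{equation}
provided that $\mathcal R_n\to0$. In this setting, the standard rate survives the loss of the running variable if and only if $s\log p=O(n^{2/3})$ and $\sigma=O(n^{-2/5})$. With $o$ in place of $O$, our estimator is first-order equivalent to the infeasible local linear estimator, with or without linear covariate adjustment. It is computed by convex programming and needs no sparsity in the outcome equation.

The obvious approach is to fit a score to the treatment decisions and to run a standard RD analysis on the fitted score. We show that this is not enough. For $p\ge n^3$, the best rate of any estimator that is linear in the outcomes has exponent $1$ in place of $6/5$. The reason is that the units at the fitted boundary differ from those at the true one, and may have different treatment effects. Our estimator corrects for this difference with the held-out units that the fitted score misclassifies.

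The literature on covariates in RD designs takes the running variable as observed (Calonico et al., 2019; Arai et al., 2021; Noack et al., 2021; Krei\ss\ and Rothe, 2023; Ma et al., 2026). Narita and Yata (2021) allow for complex assignment algorithms, which must be known. Two papers are closest to ours. Porter and Yu (2015) show that estimating a single unknown cutoff has no first-order effect. Dong and Koles\'ar (2023) show that, after trimming, an RD analysis of a mismeasured score recovers the effect at the cutoff of the \emph{mismeasured} score. We use their trimming idea, and then remove the gap between the two estimands. Other work on measurement error relies on auxiliary data or on independent errors (Davezies and Le Barbanchon, 2017; Pei and Shen, 2017). Mukherjee et al.\ (2021) study how well a separating hyperplane can be estimated in high dimensions, but not treatment effects. To our knowledge, the rate \eqref{eq:rate}, the correction and the suboptimality of linear estimators are new.

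Section~2 describes the model and the estimator. Section~3 states the assumptions and results, and Section~4 concludes. The proofs are in the Appendix.

\section{Setup and Method}

\subsection{Setup and Preliminaries}

Units $i=1,\dots,n$ are independent and identically distributed. Unit $i$ has running variable $X_i$, treatment $T_i=\Ind(X_i\ge0)$, potential outcomes $Y_i(0),Y_i(1)$, and outcome $Y_i=Y_i(T_i)$. We want to estimate
\[
\tau=\IE(Y_i(1)-Y_i(0)\mid X_i=0).
\]
We observe only $(Y_i,T_i,W_i,Z_i)$, where $W_i\in\IR$, the first component of $Z_i\in\IR^p$ equals one, and
\begin{equation}\label{eq:score}
X_i=W_i+Z_i^\top\theta+U_i .
\end{equation}
The input $W_i$ is known to raise the score, and its unit coefficient fixes the scale. The vector $\theta$ is unknown, and so is its support. The unobserved remainder $U_i$ collects omitted inputs and small coefficients. It may depend on $Z_i$ and on the potential outcomes.

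Our benchmark is the infeasible estimator that uses $X_i$. For a generic outcome $R_i$, a kernel $K$ and a bandwidth $h$, let $\orc[R]$ be the coefficient on $T_i$ in the least squares regression of $R_i$ on $(1,T_i,X_i/h,T_iX_i/h)$ with weights $K(X_i/h)$.

\subsection{Proposed Method}

Given $h$, set
\[
b=h^{1/3},\qquad \varepsilon=\frac{h}{\log(1/h)},\qquad \lambda=\sqrt{\frac{\log p}{nh}},\qquad L(u)=96\left(|u|-\tfrac34\right)\Ind\left(\tfrac12\le|u|\le1\right).
\]
The function $L$ satisfies $\int_0^1L(u)\,du=0$ and $\int_0^1uL(u)\,du=1$. Split the sample into parts $I_1,I_2,I_3$ of size $N=n/3$, which we take to be an integer. One round of the procedure has four steps.

\begin{enumerate}
\item Let $\hat\theta$ solve the linear program
\[
\min_\vartheta\|\vartheta\|_1\quad\text{subject to}\quad(2T_i-1)(W_i+Z_i^\top\vartheta)\ge-h^2\ \text{ for all }i\in I_1 .
\]
For $i\in I_2\cup I_3$, put $\hat X_i=W_i+Z_i^\top\hat\theta$, $\hat T_i=\Ind(\hat X_i\ge0)$ and $D_i=\Ind(|\hat X_i|\le b)$.

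\item Compute the plug-in estimate $\tilde\tau[Y]$ like $\orc[Y]$, but with $(\hat X_i,\hat T_i)$ in place of $(X_i,T_i)$, and using only the units $i\in I_3$ with $|\hat X_i|>\varepsilon$.

\item For $R=Y$ and $R=T$, compute $\hat A_R=(Nb^2)^{-1}\sum_{i\in I_2}L(\hat X_i/b)R_iZ_i$. Let the weights $\hat\alpha_{R,i}$ minimize
\begin{equation}\label{eq:weights}
\frac1{2bN}\sum_{i\in I_3}D_i\alpha_i^2+\frac1{\lambda^2}\bigg\|\frac1{2bN}\sum_{i\in I_3}D_i\alpha_iZ_i-\hat A_R\bigg\|_\infty^2 ,
\end{equation}
and put $\hat B_R=N^{-1}\sum_{i\in I_3}D_i\hat\alpha_{R,i}(\hat T_i-T_i)$.

\item With $\hat f=(2bN)^{-1}\sum_{i\in I_3}D_i$, compute $\tilde\tau[Y]+(\hat B_Y-\tilde\tau[Y]\hat B_T)/\hat f$.
\end{enumerate}

We run three rounds, rotating the roles of the three parts. Our estimator $\hat\tau_h$ is the average of the three results. To use the covariates for variance reduction as well, compute in each round a vector $\hat\gamma$ from $I_1\cup I_2$, and subtract $\tilde\tau[Z^\top\hat\gamma]$ from the result of Step~4. We call the resulting average $\hat\tau_h(\hat\gamma)$, so that $\hat\tau_h=\hat\tau_h(0)$.

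Several ingredients are borrowed. Step~1 is a version of the linear program of Plan and Vershynin (2013) for one-bit compressed sensing. Step~2 is a ``donut'' regression (Barreca et al., 2011). Program \eqref{eq:weights} is a localized version of the approximate balancing of Javanmard and Montanari (2014) and Athey et al.\ (2018). The rotation is the cross-fitting of Chernozhukov et al.\ (2018).

\subsection{Overview of Main Result}

We first explain the rate informally. Write $\delta_n=s\log p/n$ and $\Delta=\hat\theta-\theta$. Since treatment is almost a deterministic function of the inputs, $\|\Delta\|_2$ is of order $\delta_n+h^2$ rather than $\sqrt{\delta_n}$. As is typical with generated regressors (Mammen et al., 2012), this error has a first-order effect. It shifts the plug-in estimate by approximately
\begin{equation}\label{eq:shift}
-\frac{A^\top\Delta}{f_X(0)},\qquad A=\frac{d}{dx}\Big\{f_X(x)\,\IE\big((Y_i(1)-Y_i(0)-\tau)Z_i\mid X_i=x\big)\Big\}\Big|_{x=0},
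\end{equation}
where $f_X$ is the density of $X_i$. The vector $A$ vanishes if treatment effects are constant.

The scalar $A^\top\Delta$ is much easier to estimate than $\Delta$. Among units with $D_i=1$, the mean of $2b(\hat T_i-T_i)$ given $Z_i$ is close to $Z_i^\top\Delta$. A weighted count of signed classification errors therefore estimates $A^\top\Delta$ if the weights balance the covariates to $A$. This is what Steps~3 and~4 do.

The remaining error comes from estimating $A$, which is a derivative. Uniformly over sparse directions, it can be estimated with error $b+\sqrt{\delta_n/b^3}$, and this is at best of order $\delta_n^{1/5}$. The product $\delta_n\cdot\delta_n^{1/5}$ is the middle term in \eqref{eq:rate}.

\section{Theoretical Analysis}

\subsection{Assumptions}

The numbers $p\ge2$, $s\ge1$ and $\sigma\ge0$ may depend on $n$. The constant $M\ge3$ is fixed. We drop the index $i$ where possible, and write $\xi=(Z,U)$.

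\medskip\noindent\textbf{Assumption (SC):} (Score). \emph{Equation \eqref{eq:score} holds with $\|\theta\|_0\le s$ and $|U|\le\sigma$.}

\medskip\noindent\textbf{Assumption (D):} (Differentiability). \emph{Given $\xi$, the variable $X$ has a density $f(\cdot\mid\xi)\le M$. The functions $m_t(x,\xi)=\IE(Y(t)\mid X=x,\xi)$ satisfy $|m_t|\le H$ for some $H=H(\xi)\ge1$. On $[-1,1]$, the first two derivatives in $x$ of $f$ and $m_t$ exist, and are bounded in absolute value by $M$ and $H$, respectively.}

\medskip
This is a quantitative form of the condition of Lee (2008) that units cannot control their score precisely. It is stronger than smoothness of the covariates' conditional moments. It requires neither smoothness nor sparsity in $\xi$, and $Z$ may be discrete.

\medskip\noindent\textbf{Assumption (TB):} (Tail Behavior). \emph{We have $\IE\exp((Z^\top v)^2/M^2)\le2$ for all unit vectors $v$. Moreover, $\IE\exp(H^2/M^2)\le2$ and $\IE(\exp((Y-m_T(X,\xi))^2/M^2)\mid X,\xi)\le2$.}

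\medskip\noindent\textbf{Assumption (RE):} (Restricted Eigenvalue at the Cutoff). \emph{We have $\IE(f(0\mid\xi)(Z^\top v)^2)\ge1/M$ for all $v$ in the set $\mathcal V=\{v:\|v\|_2=1,\ \|v\|_1\le2\sqrt s\}$.}

\medskip
Taking $v$ to be the first unit vector gives $f_X(0)\ge1/M$. The conditional density $f(0\mid\xi)$ need not be bounded away from zero. We write $\mathcal P_n$ for the class of distributions that satisfy (SC), (D), (TB) and (RE).

\medskip\noindent\textbf{Assumption (K):} (Kernel). \emph{$K$ is a symmetric, Lipschitz continuous probability density that vanishes outside $[-1,1]$.}

\medskip\noindent\textbf{Assumption (BW):} (Bandwidth). \emph{We have $h\to0$, $n^{-1}=O(h^5)$, $\delta_n=O(h^{5/3})$, and $\sigma\le h^2$ for large $n$.}

\medskip
The usual choice $h\asymp n^{-1/5}$ satisfies (BW) if $s\log p=O(n^{2/3})$ and $\sigma=o(n^{-2/5})$. In that case the procedure does not use $s$, $\sigma$ or $M$.

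\subsection{Main Results and Discussion}

With $K_j=\int_0^1u^jK(u)\,du$, the equivalent kernel of $\orc$ is
\[
K^*(u)=\operatorname{sgn}(u)K(u)\frac{K_2-K_1|u|}{K_0K_2-K_1^2}.
\]
For an outcome $R=R(T)$, let $\mu_t(x)=\IE(R(t)\mid X=x)$ and
\[
\psi_i[R]=K^*(X_i/h)\big(R_i-\mu_{T_i}(0)-\mu_{T_i}'(0)X_i\big)/f_X(0).
\]
Stochastic orders and limits in Theorems~\ref{thm:main} and~\ref{thm:dense} hold along every sequence $P_n\in\mathcal P_n$, and hence uniformly.

\begin{theorem}\label{thm:main}
Under the assumptions of Section~3.1,
\begin{equation}\label{eq:main}
\hat\tau_h=\orc[Y]+O_P(\delta_nh^{1/3}+\sigma)+o_P(h^2).
\end{equation}
\begin{enumerate}
\item[(a)] If $\mathcal R_n\to0$, then $h=\mathcal R_n^{1/2}$ satisfies (BW) and gives $\hat\tau_h-\tau=O_P(\mathcal R_n)$. With the same bandwidth, $\tilde\tau[Y]-\tau=O_P(n^{-2/5}+\delta_n+\sigma)$.
\item[(b)] Let $s\log p=o(n^{2/3})$, $\sigma=o(n^{-2/5})$ and $h\asymp n^{-1/5}$. Suppose that $\|\hat\gamma-\gamma_n\|_2=o_P(1)$ in each round, for nonrandom $\gamma_n$ with $\|\gamma_n\|_2=O(1)$, and put $\tilde Y=Y-Z^\top\gamma_n$. Then
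\[
\hat\tau_h(\hat\gamma)=\orc[\tilde Y]+o_P(n^{-2/5}).
\]
If $\mathcal S_n^2=h^{-1}\IE(\psi_i[\tilde Y]^2)$ is bounded away from zero, then with $\mathcal B_n=h^{-3}\IE(\psi_i[\tilde Y])$,
\[
\frac{\sqrt{nh}\,\big(\hat\tau_h(\hat\gamma)-\tau-h^2\mathcal B_n\big)}{\hat{\mathcal S}_n}\overset d\to\mathcal N(0,1).
\]
Here $\hat{\mathcal S}_n^2=(nh)^{-1}\sum_{i=1}^n(K^*(\hat X_i/h)\hat r_i/\hat f)^2$. The $i$th term is computed in the round with $i\in I_3$, and $\hat r_i$ is the residual from applying Step~2 to $Y-Z^\top\hat\gamma$, set to zero if $|\hat X_i|\le\varepsilon$.
\end{enumerate}
\end{theorem}

The next theorem gives matching lower bounds. We call an estimator \emph{linear} if it equals $\sum_iw_iY_i$, with weights that may be arbitrary functions of $(T_j,W_j,Z_j)_{j\le n}$.

\begin{theorem}\label{thm:lower}
Suppose that $\mathcal R_n\to0$.
\begin{enumerate}
\item[(a)] If $p\to\infty$ and $s^2\le p^{1-\eta}$ for a fixed $\eta>0$, there is $c>0$ such that
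\[
\liminf_{n\to\infty}\ \inf_{\hat\tau}\ \sup_{P\in\mathcal P_n}P\big(|\hat\tau-\tau|\ge c\,\mathcal R_n\big)\ge\tfrac13 ,
\]
where the infimum is over all estimators based on $(Y_i,T_i,W_i,Z_i)_{i\le n}$.
\item[(b)] If $p\ge n^3$, there is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\hat\tau\ \mathrm{linear}}\ \sup_{P\in\mathcal P_n}P\big(|\hat\tau-\tau|\ge c\,(n^{-2/5}+\delta_n+\sigma)\big)\ge\tfrac1{12}.
\]
\end{enumerate}
Both bounds hold even if $W$ and the nonconstant covariates are known to be independent and standard normal.
\end{theorem}

Some condition relating $s$ to $p$ is needed in part (a), because larger models can be handled when there is nothing to select.

\begin{theorem}\label{thm:dense}
Let $s=p\le n^{4/5-\eta}$ for a fixed $\eta>0$, so that $\theta$ is unrestricted. Suppose that (SC), (D), (TB), (RE) and (K) hold, that $\sigma=o(n^{-2/5})$, and that $h\asymp n^{-1/5}$. Modify the procedure by taking $b=h$ and
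\[
\hat\alpha_{R,i}=Z_i^\top\hat G^{-1}\hat A_R,\qquad \hat G=\frac1{2bN}\sum_{i\in I_3}D_iZ_iZ_i^\top .
\]
Then the conclusions of Theorem~\ref{thm:main}(b) hold under the same conditions on $\hat\gamma$ and $\mathcal S_n$.
\end{theorem}

\begin{remark}[Inference]
If the conditional mean of $\tilde Y$ given $X$ has second derivative bounded by $M_0$ on either side of the cutoff, Taylor's theorem gives $|\mathcal B_n|\le M_0\int_0^1u^2|K^*(u)|\,du+o(1)$. Under the conditions of Theorem~\ref{thm:main}(b), the bias-aware interval of Armstrong and Koles\'ar (2020) based on this bound is therefore asymptotically valid. It needs no allowance for the estimation of the score.
\end{remark}

\begin{remark}[Covariate Adjustment]
If $\gamma_n$ is the coefficient vector of Krei\ss\ and Rothe (2023), then $\orc[\tilde Y]$ is the infeasible estimator to which their post-Lasso estimator is equivalent. Any consistent $\hat\gamma$ thus delivers their efficiency gain without the running variable. We take this consistency as a hypothesis, and require no rate.
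\end{remark}

\begin{remark}[Double Selection]
With an observed score, Krei\ss\ and Rothe (2023) do not need the second selection step of Belloni et al.\ (2014). With an unobserved score, Theorem~\ref{thm:lower}(b) shows that modelling the treatment is not sufficient for the optimal rate. The bound covers local polynomial regression on any score fitted to the treatment decisions, with any trimming, and also the fuzzy RD estimator that instruments $T$ by $\hat T$, as long as tuning parameters do not depend on the outcomes. Our estimator escapes it by using the outcomes to learn the vector $A$ in \eqref{eq:shift}.
\end{remark}

\begin{remark}[Omitted Inputs]
The term $\sigma$ reflects a failure of identification. The proof of Theorem~\ref{thm:lower} constructs two members of $\mathcal P_n$ that generate the same observable distribution and whose values of $\tau$ differ by a multiple of $\sigma$. Covariates can thus replace the running variable only if they contain nearly all of its inputs.
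\end{remark}

\section{Concluding Remarks}

Under our assumptions, treatment decisions and covariates give the same first-order precision for local linear RD estimation as the running variable itself, provided that $s\log p=o(n^{2/3})$ and $\sigma=o(n^{-2/5})$. This carries over to fuzzy designs in which eligibility $T$ is observed. If take-up satisfies the conditions imposed on $Y$ and its jump is bounded away from zero, one can apply Theorem~\ref{thm:main} to the outcome and to take-up, and form the ratio. We have not determined the minimax rate when $p$ lies between $s$ and $s^2$, or under higher-order smoothness. Our results are asymptotic, and we have not studied the procedure numerically.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Arai, Y., T. Otsu and M. H. Seo (2021). Regression discontinuity design with potentially many covariates. arXiv:2109.08351.
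\item Armstrong, T. B. and M. Koles\'ar (2018). Optimal inference in a class of regression models. \emph{Econometrica} 86.
\item Armstrong, T. B. and M. Koles\'ar (2020). Simple and honest confidence intervals in nonparametric regression. \emph{Quantitative Economics} 11.
\item Athey, S., G. W. Imbens and S. Wager (2018). Approximate residual balancing. \emph{Journal of the Royal Statistical Society B} 80.
\item Barreca, A., M. Guldi, J. Lindo and G. Waddell (2011). Saving babies? Revisiting the effect of very low birth weight classification. \emph{Quarterly Journal of Economics} 126.
\item Belloni, A., V. Chernozhukov and C. Hansen (2014). Inference on treatment effects after selection among high-dimensional controls. \emph{Review of Economic Studies} 81.
\item B\"uhlmann, P. and S. van de Geer (2011). \emph{Statistics for High-Dimensional Data}. Springer.
\item Cai, T. T. and Z. Guo (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. \emph{Annals of Statistics} 45.
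\item Calonico, S., M. D. Cattaneo, M. H. Farrell and R. Titiunik (2019). Regression discontinuity designs using covariates. \emph{Review of Economics and Statistics} 101.
\item Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21.
\item Davezies, L. and T. Le Barbanchon (2017). Regression discontinuity design with continuous measurement error in the running variable. \emph{Journal of Econometrics} 200.
\item Dong, Y. and M. Koles\'ar (2023). When can we ignore measurement error in the running variable? \emph{Journal of Applied Econometrics} 38.
\item Glaeser, G. (1963). Racine carr\'ee d'une fonction diff\'erentiable. \emph{Annales de l'Institut Fourier} 13.
\item Hahn, J., P. Todd and W. van der Klaauw (2001). Identification and estimation of treatment effects with a regression-discontinuity design. \emph{Econometrica} 69.
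\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58.
\item Ingster, Y., A. Tsybakov and N. Verzelen (2010). Detection boundary in sparse regression. \emph{Electronic Journal of Statistics} 4.
\item Jacques, L., J. Laska, P. Boufounos and R. Baraniuk (2013). Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. \emph{IEEE Transactions on Information Theory} 59.
\item Javanmard, A. and A. Montanari (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{Journal of Machine Learning Research} 15.
\item Krei\ss, A. and C. Rothe (2023). Inference in regression discontinuity designs with high-dimensional covariates. \emph{Econometrics Journal} 26. arXiv:2110.13725.
\item Ledoux, M. and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.
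\item Lee, D. S. (2008). Randomized experiments from non-random selection in U.S. House elections. \emph{Journal of Econometrics} 142.
\item Ma, J., Y. Sasaki and Z. Yu (2026). Generic covariate adjustment for regression discontinuity designs. arXiv:2609.29249.
\item Mammen, E., C. Rothe and M. Schienle (2012). Nonparametric regression with nonparametrically generated covariates. \emph{Annals of Statistics} 40.
\item Mendelson, S. (2015). Learning without concentration. \emph{Journal of the ACM} 62.
\item Mukherjee, D., M. Banerjee and Y. Ritov (2021). Optimal linear discriminators for the discrete choice model in growing dimensions. \emph{Annals of Statistics} 49.
\item Narita, Y. and K. Yata (2021). Algorithm is experiment: Machine learning, market design, and policy eligibility rules. arXiv:2104.12909.
\item Nelson, E. (1973). The free Markoff field. \emph{Journal of Functional Analysis} 12.
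\item Noack, C., T. Olma and C. Rothe (2021). Flexible covariate adjustments in regression discontinuity designs. arXiv:2107.07942, revised 2026.
\item Pei, Z. and Y. Shen (2017). The devil is in the tails: Regression discontinuity design with measurement error in the assignment variable. \emph{Advances in Econometrics} 38.
\item Plan, Y. and R. Vershynin (2013). One-bit compressed sensing by linear programming. \emph{Communications on Pure and Applied Mathematics} 66.
\item Porter, J. and P. Yu (2015). Regression discontinuity designs with unknown discontinuity points: Testing and estimation. \emph{Journal of Econometrics} 189.
\end{list}}

\appendix
\section{Proofs}

\subsection{Notation and Overview}

Constants $c,C>0$ do not depend on $n$ or on the distribution, and may change between lines. Throughout, $n$ is large. Put $\rho=\delta_n+h^2$. In the settings of Theorems~\ref{thm:main} and~\ref{thm:dense}, there is $\eta'>0$ such that
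\begin{equation}\label{eq:standing}
h\to0,\qquad n^{-1}=O(h^5),\qquad\sigma\le h^2,\qquad\rho=O(h^{1+\eta'}),\qquad h\le b\le h^{1/3}.
\end{equation}
Sections A.1 to A.5 assume \eqref{eq:standing}, (SC), (D), (TB), (RE) and (K).

Lemma~\ref{lem:score} shows that $\|\Delta\|_2=O_P(\rho)$. In all later arguments about a single round, we may therefore condition on $I_1$ and assume $\|\Delta\|_2\le C\rho$. The score error
\[
e=\hat X-X=Z^\top\Delta-U
\]
is then a function of $\xi$, and it is sub-Gaussian with scale $C\rho$. Hence
\begin{equation}\label{eq:tail}
\IP(|e|>\varepsilon)\le2\exp(-c\varepsilon^2/\rho^2),
\end{equation}
which tends to zero faster than every power of $h$. By the Cauchy--Schwarz inequality, the event $|e|>\varepsilon$ contributes $O(h^{10})$ to the mean of any variable whose second moment is bounded by a fixed power of $1/h$.

Call $R=R(T)$ \emph{admissible} if it satisfies the conditions that (D) and (TB) impose on $Y$, possibly with a larger constant. The variables $Y$, $T$ and $Z^\top v$ with $\|v\|_2\le C$ are admissible, and so are their sums. For admissible $R$, let $m_t$ and $H$ refer to $R$, and define
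\[
g_t(x)=m_t(x,\xi)f(x\mid\xi),\qquad a_R(\xi)=g_1'(0)-g_0'(0),\qquad A_R=\IE(a_R(\xi)Z),
\]
and $\tau_R=\mu_1(0)-\mu_0(0)$. On $[-1,1]$, the function $g_t$ and its first two derivatives are bounded by $CH$. It follows that $\|A_R\|_2\le C$, and that $\mu_t=\IE(g_t)/f_X$ has two bounded derivatives near zero. Note that $a_T=f'(0\mid\xi)$, and that $a_R=0$ and $\tau_R=0$ for $R=Z^\top v$. We also have
\begin{equation}\label{eq:psi}
\IE\psi_i[R]=O(h^3),\qquad\IE\psi_i[R]^2=O(h),\qquad\IE\psi_i[R]^4=O(h).
\end{equation}
Thus $\Psi[R]=(Nh)^{-1}\sum_{i\in I_3}\psi_i[R]$ is $O_P(h^2)$.

We now derive Theorem~\ref{thm:main} from the lemmas in the following sections.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider one round. By Lemmas~\ref{lem:plugin} and~\ref{lem:corr},
\begin{align}
\tilde\tau[Y]&=\tau+\Psi[Y]-(A_Y-\tau A_T)^\top\Delta/f_X(0)+O(\sigma)+o_P(h^2),\label{eq:p1}\\
\hat B_R&=A_R^\top\Delta+O_P(\rho b+\sigma)+o_P(h^2),\qquad R\in\{Y,T\}.\label{eq:p2}
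\end{align}
In particular, $\tilde\tau[Y]-\tau$ and $\hat B_R$ are $O_P(\rho)$. By Lemma~\ref{lem:window}(i), $\hat f=f_X(0)+O_P(b)$. The terms linear in $\Delta$ thus cancel in Step~4, whose result is
\begin{equation}\label{eq:p3}
\tau+\Psi[Y]+O_P(\rho b+\sigma)+o_P(h^2).
\end{equation}
Now $\rho b=\delta_nh^{1/3}+o(h^2)$. Averaging over the rounds and comparing with \eqref{eq:oracle} below proves \eqref{eq:main}.

For (a), the choice $h^2=\mathcal R_n$ gives $n^{-1}\le h^5$, $\delta_n\le h^{5/3}$ and $\sigma\le h^2$. The two claims then follow from \eqref{eq:p3} and \eqref{eq:p1}.

For (b), we have $\delta_nh^{1/3}+\sigma=o(h^2)$. Condition also on $I_2$, and write $\hat\gamma=\gamma_n+\|\hat\gamma-\gamma_n\|_2v$ with a unit vector $v$. Lemma~\ref{lem:plugin} gives $\tilde\tau[Z^\top\gamma_n]=\Psi[Z^\top\gamma_n]+o_P(h^2)$ and $\tilde\tau[Z^\top v]=O_P(h^2)$. By linearity,
\[
\hat\tau_h(\hat\gamma)=\tau+\frac1{nh}\sum_{i=1}^n\psi_i[\tilde Y]+o_P(h^2)=\orc[\tilde Y]+o_P(h^2).
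\]
By \eqref{eq:psi}, Lyapunov's theorem gives the normal limit with $\mathcal S_n$ in place of $\hat{\mathcal S}_n$, and Chebyshev's inequality gives $(nh)^{-1}\sum_i\psi_i[\tilde Y]^2=\mathcal S_n^2+o_P(1)$.

It remains to treat $\hat{\mathcal S}_n$. Let $\mu_t$ refer to $\tilde Y$. By the last claim of Lemma~\ref{lem:plugin}, uniformly over units with $\varepsilon<|\hat X_i|\le h$,
\[
\hat r_i=\tilde Y_i-\mu_{\hat T_i}(0)-\mu'_{\hat T_i}(0)\hat X_i-Z_i^\top(\hat\gamma-\gamma_n)+o_P(1).
\]
Also, $\IE(\Ind(|\hat X|\le h)(Z^\top v)^2)\le Ch$. Together with \eqref{eq:d}, its analogue on the left of the cutoff, and the consistency of $\hat f$, this yields
\[
\frac1{nh}\sum_{i=1}^n\big(K^*(\hat X_i/h)\hat r_i/\hat f-\psi_i[\tilde Y]\big)^2=o_P(1).
\]
Hence $\hat{\mathcal S}_n=\mathcal S_n+o_P(1)$.
\end{proof}

\subsection{Preliminary Results}

The first lemma is the maximal form of Bernstein's inequality (B\"uhlmann and van de Geer, 2011, Lemma 14.12).

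\begin{lemma}\label{lem:bern}
Let $V_1,\dots,V_N\in\IR^d$ be i.i.d., with $\IE|V_1^{(j)}|^l\le l!\,v_0c_0^{l-2}$ for all $j$ and all integers $l\ge2$. Then
\[
\IE\Big\|\frac1N\sum_i(V_i-\IE V_i)\Big\|_\infty\le C\left(\sqrt{\frac{v_0\log(2d)}N}+\frac{c_0\log(2d)}N\right).
\]
\end{lemma}

The second lemma replaces a lower bound on the conditional density. We write $\osc_{\mathcal I}f=\max_{\mathcal I}f-\min_{\mathcal I}f$.

\begin{lemma}\label{lem:osc}
Suppose that $0\le f\le M$ and $|f''|\le M$ on $[-1,1]$. Let $\bar f$ be the average of $f$ over an interval $\mathcal I\subset[-\frac12,\frac12]$ of length $2b$. Then $\osc_{\mathcal I}f\le Cb\bar f^{1/2}$ and $\max_{\mathcal I}f\le C\bar f^{1/2}$.
\end{lemma}

\begin{proof}
We start with the argument of Glaeser (1963). For $|x|\le\frac12$ and $0<t\le\frac12$, the inequalities $f(x\pm t)\ge0$ give $|f'(x)|\le f(x)/t+Mt/2$. Take $t=\frac12\sqrt{f(x)/M}$, or let $t\downarrow0$ if $f(x)=0$. This gives $|f'|\le3\sqrt{Mf}$, so $\sqrt f$ is Lipschitz on $[-\frac12,\frac12]$ with constant $C_0=2\sqrt M$.

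Let $F=\max_{\mathcal I}f$. If $\sqrt F>4C_0b$, then $f\ge F/4$ on $\mathcal I$, and $\osc_{\mathcal I}f\le4C_0b\sqrt F\le8C_0b\bar f^{1/2}$. Otherwise, $f\ge F/4$ on a subinterval of $\mathcal I$ of length $\sqrt F/(4C_0)$ next to the maximizer. Then $\bar f\ge F^{3/2}/(32C_0b)$, and so $(\osc_{\mathcal I}f)^2\le F^2\le128C_0^2b^2\bar f$. The second claim follows from $F\le\bar f+\osc_{\mathcal I}f$ and $\bar f\le M$.
\end{proof}

\subsection{Estimating the Score}

Rates of order $s/n$, up to logarithms, are familiar from one-bit compressed sensing (Jacques et al., 2013). Our proof follows the small-ball method of Mendelson (2015).

\begin{lemma}\label{lem:score}
We have $\|\Delta\|_1\le2\sqrt s\|\Delta\|_2$ and $\|\Delta\|_2=O_P(\rho)$.
\end{lemma}

\begin{proof}
Since $(2T_i-1)(W_i+Z_i^\top\theta)\ge|X_i|-\sigma$, the vector $\theta$ is feasible in Step~1. Thus $\|\hat\theta\|_1\le\|\theta\|_1$. The $\ell_1$ norm of $\Delta$ off the support of $\theta$ is therefore at most its $\ell_1$ norm on the support, which gives the first claim. With $x_-=\max(-x,0)$, feasibility of $\hat\theta$ gives
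\begin{equation}\label{eq:feas}
\big((2T_i-1)Z_i^\top\Delta\big)_-\le|X_i|+2h^2,\qquad i\in I_1 .
\end{equation}
Fix $C_1\ge1$, put $t=C_1\delta_n$, and define
\[
F(v)=\frac1{Nt}\sum_{i\in I_1}\Ind(|X_i|\le t)\big((2T_i-1)Z_i^\top v\big)_- .
\]
For $v\in\mathcal V$, Assumption (D) gives $\IE F(v)\ge\IE(f(0\mid\xi)|Z^\top v|)-Ct$. By H\"older's inequality, (RE) and (TB),
\[
\IE\big(f(0\mid\xi)|Z^\top v|\big)\ge\frac{\{\IE(f(0\mid\xi)(Z^\top v)^2)\}^{3/2}}{\{\IE(f(0\mid\xi)(Z^\top v)^4)\}^{1/2}}\ge3c_*
\]
for a constant $c_*>0$. Hence $\IE F(v)\ge2c_*$ for large $n$.

Let $\varsigma_i$ be independent random signs. We use symmetrization, the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), and Lemma~\ref{lem:bern} with $v_0=c_0=C/t$. Since $Nt=C_1s\log p/3$, we get
\[
\IE\sup_{v\in\mathcal V}|F(v)-\IE F(v)|\le8\sqrt s\;\IE\Big\|\frac1{Nt}\sum_{i\in I_1}\varsigma_i\Ind(|X_i|\le t)Z_i\Big\|_\infty\le\frac C{\sqrt{C_1}},
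\]
where $C$ does not depend on $C_1$. So $\inf_{\mathcal V}F\ge c_*$ with probability at least $1-C/\sqrt{C_1}$. On this event, \eqref{eq:feas} gives
\[
c_*\|\Delta\|_2\le F(\Delta)\le(t+2h^2)\frac1{Nt}\sum_{i\in I_1}\Ind(|X_i|\le t).
\]
The last average has mean at most $2M$. As $C_1$ is arbitrary, the second claim follows.
\end{proof}

\subsection{The Plug-In Estimator}

\begin{lemma}\label{lem:plugin}
For admissible $R$,
\begin{align}
\orc[R]&=\tau_R+\frac1{nh}\sum_{i=1}^n\psi_i[R]+o_P(h^2),\label{eq:oracle}\\
\tilde\tau[R]&=\tau_R+\Psi[R]-(A_R-\tau_RA_T)^\top\Delta/f_X(0)+O(\sigma)+o_P(h^2).\nonumber
\end{align}
Moreover, the line fitted in Step~2 on side $t$ differs from $\mu_t(0)+\mu_t'(0)x$ by $o_P(1)$, uniformly over $|x|\le h$.
\end{lemma}

\begin{proof}
Consider the right side of the cutoff. Put $k(u)=K(u)(1,u)^\top$, $\iota=(1,0)^\top$, $l(x)=\mu_1(0)+\mu_1'(0)x$ and $\Gamma_\varepsilon=\int_{\varepsilon/h}^1k(u)(1,u)\,du$. Then $\Gamma_\varepsilon$ converges to the invertible matrix $\Gamma_0$. The fitted coefficients minus $(\mu_1(0),h\mu_1'(0))^\top$ equal $\hat Q^{-1}\hat S$, where
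\begin{align*}
\hat Q&=\frac1{Nh}\sum_{i\in I_3}\Ind(\hat X_i>\varepsilon)\,k(\hat X_i/h)(1,\hat X_i/h),\\
\hat S&=\frac1{Nh}\sum_{i\in I_3}\Ind(\hat X_i>\varepsilon)\,k(\hat X_i/h)(R_i-l(\hat X_i)).
\end{align*}
By (D) and \eqref{eq:tail}, $\hat Q$ has mean $f_X(0)\Gamma_\varepsilon+O(h)$. Its entries have variance $O(1/(nh))$. Hence $\hat Q=f_X(0)\Gamma_\varepsilon+O_P(h)$.

Let $S=(Nh)^{-1}\sum_{i\in I_3}T_ik(X_i/h)(R_i-l(X_i))$, which is $O_P(h^2)$. Write $\hat S-S=(Nh)^{-1}\sum_{i\in I_3}d_i$. Suppose that $|e|\le\varepsilon$. Then $d=0$ unless $0\le X\le2h$. Furthermore, $\|d\|_2\le C(1+|R|)$, and by (K) this improves to $C(1+|R|)\varepsilon/h$ if $X>2\varepsilon$. With \eqref{eq:tail}, we obtain
\begin{equation}\label{eq:d}
\IE\|d\|_2^2\le C\varepsilon=o(h).
\end{equation}
Thus $\hat S-S=\IE\hat S-\IE S+o_P(h^2)$.

If $|e|\le\varepsilon$, then $\hat X>\varepsilon$ implies $T=1$. In that case, the conditional mean given $\xi$ of $h^{-1}\Ind(\hat X>\varepsilon)k(\hat X/h)(R-l(\hat X))$ is
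\begin{align*}
&\int_{\varepsilon/h}^1k(u)\{g_1(hu-e)-l(hu)f(hu-e\mid\xi)\}\,du\\
&\quad=\int_{\varepsilon/h}^1k(u)\{g_1(hu)-l(hu)f(hu\mid\xi)\}\,du-e\,a_1(\xi)\,\Gamma_\varepsilon\iota+O(H|e|h),
\end{align*}
where $a_t(\xi)=g_t'(0)-\mu_t(0)f'(0\mid\xi)$ for $t=0,1$. In the last integral, the expression in braces has mean $(\mu_1(hu)-l(hu))f_X(hu)=O(h^2)$. The mean of that integral is therefore $\IE S+o(h^2)$. Using \eqref{eq:tail} and $\rho h=o(h^2)$, we find
\[
\hat S=S-\IE(e\,a_1)\Gamma_\varepsilon\iota+o_P(h^2).
\]
Here $\IE(e\,a_1)=O(\rho)$, so $\hat Q^{-1}\hat S=o_P(1)$, which proves the last claim of the lemma. Since $\iota^\top\hat Q^{-1}\Gamma_\varepsilon\iota=1/f_X(0)+O_P(h)$, the error of the fitted intercept is
\[
\iota^\top\hat Q^{-1}\hat S=\big\{\iota^\top\Gamma_0^{-1}S-\IE(e\,a_1)\big\}/f_X(0)+o_P(h^2).
\]
The left side is treated in the same way, with $a_0$ in place of $a_1$. Subtract the two expansions, and note that $a_1-a_0=a_R-\tau_Ra_T$ and $\IE(e\,a_R)=A_R^\top\Delta+O(\sigma)$. This proves the second expansion. The first follows from the same argument, applied to the full sample with $e=0$ and no trimming.
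\end{proof}

\subsection{The Correction}

For numbers $(x_i)_{i\in I_3}$, write $\|x\|_D^2=(2bN)^{-1}\sum_{i\in I_3}D_ix_i^2$. Let $\mathcal G$ be generated by the data in $I_1\cup I_2$ and by $(\xi_i,D_i)_{i\in I_3}$. For $R\in\{Y,T\}$, define
\[
\bar f(\xi)=\frac{\IP(D=1\mid\xi)}{2b},\qquad\bar a(\xi)=\frac{\IE(L(\hat X/b)R\mid\xi)}{b^2}.
\]
We use the convention $0/0=0$.

\begin{lemma}\label{lem:window}
\begin{enumerate}
\item[(i)] $\IE(\bar f-f(0\mid\xi))^2\le Cb^2$ and $\hat f=f_X(0)+O_P(b)$.
\item[(ii)] $\|\IE\hat A_R-A_R\|_2\le Cb$ and $\IE(\bar a^2/\bar f)\le C$.
\item[(iii)] For $i\in I_3$,
\[
D_i(\hat T_i-T_i)=\frac{D_i}{2b}(Z_i^\top\Delta+\omega_i)+\nu_i ,
\]
where $\|\omega\|_D=O_P(\rho b+\sigma)$. Given $\mathcal G$, the $\nu_i$ are independent and centered, with variances at most $D_i\IP(\hat T_i\ne T_i\mid\mathcal G)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q(\xi)=\IE(D(\hat T-T)\mid\xi)$. The bounds $\bar f\le M$, $|\bar a|\le CH\bar f/b$ and $|q|\le2b\bar f$ always hold. By \eqref{eq:tail}, it therefore suffices to bound the relevant integrands on the event $|e|\le\varepsilon$. Note that $\varepsilon\le b/2$. On this event, $\bar f$ is the average of $f(\cdot\mid\xi)$ over $\mathcal I=[-b-e,b-e]$, and Lemma~\ref{lem:osc} applies.

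(i) We have $|\bar f-f(0\mid\xi)|\le Cb$. The estimator $\hat f$ has mean $\IE\bar f$ and variance $O(1/(nb))=O(b^2)$.

(ii) Since $L$ vanishes on $(-\frac12,\frac12)$,
\[
\bar a=\frac1b\int_{1/2}^1L(u)\{g_1(bu-e)+g_0(-bu-e)\}\,du .
\]
A Taylor expansion at zero and the two moment properties of $L$ give $|\bar a-a_R|\le CHb$. As $\IE\hat A_R=\IE(\bar aZ)$, the first claim follows from the Cauchy--Schwarz inequality and (TB). Next, $\int_0^1L=0$ and Lemma~\ref{lem:osc} give
\[
|\bar a|\le\frac Cb\sum_{t=0,1}\osc_{\mathcal I}g_t\le\frac{CH}b\big(\osc_{\mathcal I}f+b\max_{\mathcal I}f\big)\le CH\bar f^{1/2}.
\]
This proves the second claim.

(iii) Given $\mathcal G$, the units in $I_3$ are independent, and $D_i(\hat T_i-T_i)$ has mean $D_iq(\xi_i)/(2b\bar f(\xi_i))$. Let $\nu_i$ be the deviation from this mean, and put $\omega=q/\bar f-e-U$. This gives the decomposition and the properties of $\nu_i$. If $|e|\le\varepsilon$, then $q=\int_{-e}^0f(x\mid\xi)\,dx$, and the range of integration lies in $\mathcal I$. Hence
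\[
|q-e\bar f|\le|e|\osc_{\mathcal I}f\le C|e|b\bar f^{1/2}.
\]
It follows that $\IE\|\omega\|_D^2=\IE(\bar f\omega^2)\le C(\rho^2b^2+\sigma^2)$.
\end{proof}

\begin{lemma}\label{lem:corr}
Under (BW), with $b=h^{1/3}$ and the weights from \eqref{eq:weights}, expansion \eqref{eq:p2} holds.
\end{lemma}

\begin{proof}
Let $V=L(\hat X/b)RZ/b^2$. By (D) and (TB), for all integers $l\ge2$,
\[
\IE|V^{(j)}|^l\le C^lb^{1-2l}\,\IE\big(|Z^{(j)}|^l(H+\sqrt l)^l\big)\le l!\,C^lb^{1-2l}.
\]
Apply Lemma~\ref{lem:bern} with $v_0=C/b^3$ and $c_0=C/b^2$. Since $b^3=h$ and $\log p=o(nb)$, this gives $\|\hat A_R-\IE V\|_\infty=O_P(\lambda)$.

Consider the infeasible weights $\alpha_i^*=\bar a(\xi_i)/\bar f(\xi_i)$. Because $V=0$ whenever $D=0$, we have $D\alpha^*Z/(2b)=\IE(V\mid\xi,D)$. This vector has the same mean as $V$, and by Jensen's inequality it satisfies the same moment bounds. Lemma~\ref{lem:bern} thus shows that the second term in \eqref{eq:weights} is $O_P(1)$ at $\alpha^*$. The first term has mean $\IE(\bar a^2/\bar f)\le C$. The minimizer $\hat\alpha$ therefore satisfies
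\[
\|\hat\alpha\|_D=O_P(1),\qquad\|\check A-\IE V\|_\infty=O_P(\lambda),\qquad\text{where }\check A=\frac1{2bN}\sum_{i\in I_3}D_i\hat\alpha_iZ_i .
\]
By Lemma~\ref{lem:window}(iii),
\[
\hat B_R-A_R^\top\Delta=(\check A-\IE V)^\top\Delta+(\IE V-A_R)^\top\Delta+\frac1{2bN}\sum_{i\in I_3}D_i\hat\alpha_i\omega_i+\frac1N\sum_{i\in I_3}\hat\alpha_i\nu_i .
\]
By Lemma~\ref{lem:score}, the first term is $O_P(\lambda\sqrt s\rho)=O_P(\rho\sqrt{\delta_n/b^3})$. This is $O_P(\rho b)$, because $\delta_n=O(b^5)$. The second term is $O(\rho b)$ by Lemma~\ref{lem:window}(ii). The third is bounded by $\|\hat\alpha\|_D\|\omega\|_D=O_P(\rho b+\sigma)$. Finally, $\hat\alpha$ is $\mathcal G$-measurable. Given $\mathcal G$, the fourth term is thus centered, with variance at most $2b\|\hat\alpha\|_D^2/N$. It is therefore $O_P(\sqrt{b/n})=o_P(h^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Here $\delta_n\le n^{-1/5-\eta}\log n$, so \eqref{eq:standing} holds, and $\rho b+\sigma=o(h^2)$. It suffices to prove \eqref{eq:p2} for the modified weights. The proofs of \eqref{eq:p3} and of Theorem~\ref{thm:main}(b) then apply unchanged.

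As $s=p$, the set $\mathcal V$ is the unit sphere. By (RE) and Lemma~\ref{lem:window}(i), the eigenvalues of $\IE\hat G$ are at least $1/M-Cb$. Apply Lemma~\ref{lem:bern}, with $v_0=c_0=C/b$, to the variables $D(Z^\top v)^2/(2b)$, where $v$ ranges over a $\frac14$-net of the sphere with at most $9^p$ points. Since $p=o(nb)$, the operator norm of $\hat G-\IE\hat G$ is $o_P(1)$. Hence $\hat G^{-1}$ exists with probability tending to one, and its operator norm is $O_P(1)$.

By Lemma~\ref{lem:window}(iii), $\hat B_R=\hat A_R^\top\hat\Delta$ with $\hat\Delta=\Delta+\Delta_1+\Delta_2$, where
\[
\Delta_1=\hat G^{-1}\frac1{2bN}\sum_{i\in I_3}D_iZ_i\omega_i,\qquad\Delta_2=\hat G^{-1}\frac1N\sum_{i\in I_3}Z_i\nu_i .
\]
The vector $\Delta_1$ is a least squares coefficient, so $\Delta_1^\top\hat G\Delta_1\le\|\omega\|_D^2$ and $\|\Delta_1\|_2=O_P(\rho b+\sigma)$. Since $\IP(\hat T\ne T\mid\xi)\le M|e|$,
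\[
\IE\Big\|\frac1N\sum_{i\in I_3}Z_i\nu_i\Big\|_2^2\le\frac MN\IE(\|Z\|_2^2|e|)\le\frac{Cp\rho}n\le C\rho^2 .
\]
Thus $\|\hat\Delta\|_2=O_P(\rho)$. Given $\mathcal G$, the scalar $A_R^\top\Delta_2$ is centered, with variance at most $2bA_R^\top\hat G^{-1}A_R/N=O_P(b/n)$. Therefore
\[
A_R^\top\hat\Delta=A_R^\top\Delta+O_P(\rho b+\sigma)+o_P(h^2).
\]
Finally, $\hat A_R$ is independent of $\hat\Delta$ given $I_1$, and $\hat A_R^\top v$ has variance at most $C/(nb^3)\le Cb^2$ for every unit vector $v$. With Lemma~\ref{lem:window}(ii), this gives $(\hat A_R-A_R)^\top\hat\Delta=O_P(\rho b)$.
\end{proof}

\subsection{The Lower Bounds}

\subsubsection{The Construction}

We mix over the support of $\theta$, as Ingster et al.\ (2010) and Cai and Guo (2017) do in sparse linear regression. The sparse part of the score then acts like an unobserved variable. We construct treatment effects that depend on this variable and average to zero among the treated at every value of $W$, but not among the units at the cutoff.

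Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $W,Z^{(2)},\dots,Z^{(p)}$ be independent and standard normal. For $J\subset\{2,\dots,p\}$ with $|J|=s$, put $u_J=s^{-1/2}\sum_{j\in J}Z^{(j)}$. Fix a smooth function $\chi:\IR\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $0<2\kappa\le\ell\le1$, define
\[
\zeta(w,u)=c_1\,\ell\,\chi(w/\ell)\,\frac{\partial_u\{(\kappa u-w)\chi(u)\}}{\varphi(u)} .
\]
Then $\zeta=0$ unless $|w|\le2\ell$ and $|u|\le2$, and $|\partial_w^j\zeta|\le Cc_1\ell^{2-j}$ for $j=0,1,2$. Fix $c_1>0$ such that $Cc_1\le\frac12$. By construction,
\begin{equation}\label{eq:zero}
\int_{-\infty}^{w/\kappa}\zeta(w,u)\varphi(u)\,du=0\qquad\text{for every }w .
\end{equation}

For $\epsilon\in\{-1,0,1\}$, define $P_{J,\epsilon}$ as follows. The score is $X=W-\kappa u_J$, and $U=0$. The potential outcomes take values in $\{-1,1\}$. Given $(W,Z)$ they are independent, $Y(0)$ has mean zero, and $Y(1)$ has mean $\epsilon\zeta(W,u_J)$.

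Here $f(x\mid\xi)=\varphi(x+\kappa u_J)$, and (SC), (D) and (TB) hold with $H=1$. Assumption (RE) holds for small $\kappa$, since $\varphi(0)>\frac13$. Thus $P_{J,\epsilon}\in\mathcal P_n$. Because $\zeta(\kappa u,u)=c_1\ell\kappa\chi(u)/\varphi(u)$, the parameter under $P_{J,\epsilon}$ is $\epsilon\tau_0$, where
\begin{equation}\label{eq:tau0}
\tau_0=c_1\ell\kappa\,\frac{\int\varphi(\kappa u)\chi(u)\,du}{\int\varphi(\kappa u)\varphi(u)\,du}\ge c\,\ell\kappa .
\end{equation}
Let $\bar P_\epsilon$ be the law of the observed sample when $J$ is drawn uniformly at random.

\subsubsection{Supporting Results}

The law of $(W_i,T_i)$ does not depend on $J$ or $\epsilon$, and we condition on these variables. Let $\mathcal A_i=(-\infty,W_i/\kappa]$ if $T_i=1$, and let $\mathcal A_i$ be the complement of this set otherwise. Put
\[
\pi_i=\int_{\mathcal A_i}\varphi(u)\,du,\qquad\Lambda_{J,i}=\frac{\Ind(u_{J,i}\in\mathcal A_i)}{\pi_i},\qquad\zeta_{J,i}=T_i\,\zeta(W_i,u_{J,i}).
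\]
Let $Q$ be the law under which the $Z_i$ have their marginal distribution and the $Y_i$ are fair random signs, all independent. Under $P_{J,\epsilon}$, the conditional law of $(Z_i,Y_i)_{i\le n}$ has density $\prod_i\Lambda_{J,i}(1+\epsilon Y_i\zeta_{J,i})$ with respect to $Q$. Define
\[
v_i=\IE_Q(\Lambda_{J,i}^2\zeta_{J,i}^2),\qquad\Xi_0=2\sum_{i=1}^n\log(1/\pi_i),\qquad\Xi_1=\sum_{i=1}^nv_i .
\]
These are nonnegative functions of $(W_i,T_i)_{i\le n}$ that do not depend on $J$.

\begin{lemma}\label{lem:cross}
\begin{enumerate}
\item[(i)] $\IE\,\Xi_0\le Cn\kappa$ and $\IE\,\Xi_1\le Cn\ell^5$.
\item[(ii)] With $\varrho=|J\cap J'|/s$,
\[
\IE_Q(\Lambda_{J,i}\Lambda_{J',i})\le\pi_i^{-2\varrho},\qquad0\le\IE_Q(\Lambda_{J,i}\zeta_{J,i}\Lambda_{J',i}\zeta_{J',i})\le\varrho v_i .
\]
\item[(iii)] If $J$ and $J'$ are independent and uniform, then $\IE\,x^{|J\cap J'|}\le\exp(s^2x/(p-1))$ for $x\ge1$.
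\end{enumerate}
\end{lemma}

\begin{proof}
(i) Given $W_i$, the mean of $\log(1/\pi_i)$ is the binary entropy of $\Phi(W_i/\kappa)$. The binary entropy of $\Phi(t)$ is integrable over $t\in\IR$, which gives the first bound. The second follows from $v_i\le\ell^4\Ind(|W_i|\le2\ell)/\pi_i$ and $\IE(1/\pi_i\mid W_i)=2$.

(ii) Under $Q$, the variables $u=u_{J,i}$ and $u'=u_{J',i}$ are jointly normal, with unit variances and correlation $\varrho$. Gaussian hypercontractivity (Nelson, 1973) states that $\IE(F(u)F(u'))\le(\IE|F(u)|^{1+\varrho})^{2/(1+\varrho)}$ for every $F$. For the indicator of $\mathcal A_i$, this gives $\IE_Q(\Lambda_{J,i}\Lambda_{J',i})\le\pi_i^{-2\varrho/(1+\varrho)}\le\pi_i^{-2\varrho}$. Next, $\Lambda_{J,i}\zeta_{J,i}$ is a function of $u$, and it has mean zero by \eqref{eq:zero}. If $F_k$ are its coefficients in the orthonormal Hermite basis, the second expectation equals $\sum_{k\ge1}\varrho^kF_k^2$, which lies in $[0,\varrho v_i]$.

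(iii) The overlap is hypergeometric. By Hoeffding (1963, Theorem 4), the mean of a convex function of it is at most the corresponding mean for a binomial variable with parameters $s$ and $s/(p-1)$. This gives the bound $(1+sx/(p-1))^s$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of part (a)]
Suppose that two mixtures of members of $\mathcal P_n$ have parameters $\tau_0$ and $-\tau_0$, and that the total variation distance between their sample laws is at most $\frac13$. Then every estimator has error at least $\tau_0$ with probability at least $\frac13$ under some member of $\mathcal P_n$. We construct such a pair for each term in $\mathcal R_n$. Using the largest term then proves the claim.

\emph{The term $\delta_n^{6/5}$.} Take $\kappa=c_2\delta_n$ and $\ell=\kappa^{1/5}$. By \eqref{eq:tau0}, $\tau_0\ge c\kappa^{6/5}$. By Lemma~\ref{lem:cross}(i) and Markov's inequality, we can choose $c_2>0$ such that the event
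\[
\Xi_0+\Xi_1\le(\eta/2)\,s\log p
\]
has probability at least $\frac9{10}$. On this event, for $\epsilon=\pm1$, the conditional density of $\bar P_\epsilon$ with respect to $Q$ has second moment
\begin{align*}
\IE_{J,J'}\prod_{i=1}^n\IE_Q\big(\Lambda_{J,i}\Lambda_{J',i}(1+\zeta_{J,i}\zeta_{J',i})\big)
&\le\IE_{J,J'}\prod_{i=1}^n(\pi_i^{-2\varrho}+\varrho v_i)
\le\IE_{J,J'}\exp\big(\varrho(\Xi_0+\Xi_1)\big)\\
&\le\IE_{J,J'}\,p^{\eta|J\cap J'|/2}\le\exp\left(\frac{s^2p^{\eta/2}}{p-1}\right).
\end{align*}
The right-hand side tends to one. On the event, both conditional laws therefore converge to $Q$ in total variation, uniformly. The distance between $\bar P_1$ and $\bar P_{-1}$ is thus at most $\frac1{10}+o(1)$.

\emph{The term $\sigma$.} Let $\sigma>0$, and take $\theta=0$, $\kappa=\sigma/2$ and $\ell=1$. Replace $u_J$ by an unobserved variable $u$ that is uniform on $[-2,2]$ and independent of $(W,Z)$, and put $U=-\kappa u$. In the definition of $\zeta$, replace $\varphi(u)$ by $\frac14$. The two distributions with $\epsilon=\pm1$ belong to $\mathcal P_n$. By the analogue of \eqref{eq:zero}, $Y$ is a fair sign given $(T,W,Z)$ under both. Their observable laws are therefore identical, while $\tau_0\ge c\sigma$ as in \eqref{eq:tau0}.

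\emph{The term $n^{-2/5}$.} This is the classical two-point argument. Take $X=W$, and outcomes in $\{-1,1\}$ with $m_0=0$ and $m_1(x)=\pm c_3\ell^2\chi(x/\ell)$, where $\ell=n^{-1/5}$. The parameters are $\pm c_3n^{-2/5}$. The Kullback--Leibler divergence between the two sample laws is at most $Cc_3^2$, so Pinsker's inequality gives the claim for small $c_3$.
\end{proof}

\begin{proof}[Proof of part (b)]
Since $s\le n$, part (a) applies with $\eta=\frac13$. It remains to obtain the term $\delta_n$. Take $\kappa=c_2\delta_n$ and $\ell=1$, so that $\tau_0\ge c\kappa$. Choose $c_2>0$ such that the event $\mathcal E=\{\Xi_0\le s\log p/6\}$ has probability at least $\frac9{10}$.

Let $\mathcal D=(T_i,W_i,Z_i)_{i\le n}$, which has the same law under $\bar P_0$ and $\bar P_1$. Let $\Omega$ be the matrix with zero diagonal and off-diagonal entries
\[
\Omega_{ij}=\IE_{\bar P_1}(Y_iY_j\mid\mathcal D)=\frac{\IE_J(\Lambda_J\zeta_{J,i}\zeta_{J,j})}{\IE_J\Lambda_J},\qquad\Lambda_J=\prod_{k=1}^n\Lambda_{J,k}.
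\]
The denominator is the conditional density of $(Z_i)_{i\le n}$ with respect to $Q$. On $\mathcal E$, a change of measure, Jensen's inequality and Lemma~\ref{lem:cross}(ii) therefore bound the Frobenius norm of $\Omega$ as follows:
\begin{align*}
\IE\big(\|\Omega\|_F\mid(W_i,T_i)_{i\le n}\big)
&\le\Big\{\IE_{J,J'}\sum_{i\ne j}\varrho^2v_iv_j\exp(\varrho\,\Xi_0)\Big\}^{1/2}\\
&\le\frac{\Xi_1}s\Big\{\IE_{J,J'}\big(|J\cap J'|^2p^{|J\cap J'|/6}\big)\Big\}^{1/2}.
\end{align*}
For integers $k\ge0$, we have $k^2p^{k/6}\le(4p^{1/6})^k-1$. By Lemma~\ref{lem:cross}(iii) and $s^2\le p^{2/3}$, the last expectation is thus at most $Cs^2p^{-5/6}$. Since $\Xi_1=O_P(n)$ and $p\ge n^3$,
\[
\Ind(\mathcal E)\,\|\Omega\|_F=O_P(np^{-5/12})=o_P(1).
\]

Now let $\hat\tau=\sum_iw_iY_i$, where $w$ is a function of $\mathcal D$. Consider the event on which $\mathcal E$ holds and $\|\Omega\|_F\le1$. It has probability at least $\frac9{10}-o(1)$, and on it there are two cases.

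If $\|w\|_2\le\tau_0/4$, then $\IE_{\bar P_1}(\hat\tau^2\mid\mathcal D)=\|w\|_2^2+w^\top\Omega w\le\tau_0^2/8$. By Markov's inequality, $\bar P_1(|\hat\tau-\tau_0|\ge\tau_0/2\mid\mathcal D)\ge\frac12$.

If $\|w\|_2>\tau_0/4$, we use $\bar P_0$. Under it the parameter is zero, and the $Y_i$ are independent fair signs given $\mathcal D$. The Paley--Zygmund inequality gives $\bar P_0(|\hat\tau|\ge\tau_0/8\mid\mathcal D)\ge\frac3{16}$.

Combining the two cases,
\[
\bar P_0(|\hat\tau|\ge\tau_0/8)+\bar P_1(|\hat\tau-\tau_0|\ge\tau_0/8)\ge\tfrac3{16}\cdot\tfrac9{10}-o(1),
\]
where the remainder does not depend on $w$. For large $n$, one of the two probabilities exceeds $\frac1{12}$.
\end{proof}

\end{document}
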